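# Divergence and global convergence of the Newton-HSS method with backtracking

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Guo and Duff proved that the Newton-HSS method with backtracking converges for systems with positive-definite Jacobian matrices, provided that its iterates are bounded. We show that this proviso cannot be removed, even if a solution exists and the Jacobian matrix is positive definite, bounded and Lipschitz continuous on all of $\mathbb R^n$. For every $n\ge2$ and every setting of the parameters, we give an explicit system on which all runs diverge from an open set containing the far part of almost every ray. For exact Newton directions we prove a general impossibility theorem: in dimension four, every deterministic line search that sees only residual norms fails on some such system, even if it knows these norms on entire search lines. Finally, we add a test on the residual vector and a safeguard on the forcing term. For continuous, everywhere positive-definite Jacobian matrices, the resulting Newton-HSS method converges from every starting point whenever a solution exists.

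KEY WORDS: systems of nonlinear equations; positive-definite Jacobian matrix; Newton-HSS method; line search; divergence; global convergence

## 1. INTRODUCTION

We are concerned with the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $F'(x)$ is positive definite, though not necessarily symmetric. The Hermitian/skew-Hermitian splitting (HSS) iteration of Bai *et al.* [1] converges for every linear system with such a matrix. Bai and Guo [2] applied it to the Newton equation and obtained the Newton-HSS method.

Guo and Duff [3] combined this method with the backtracking strategy of Eisenstat and Walker [4]. Their global convergence results, Theorems 4.1 and 4.2 of [3], assume that the iterates are bounded. There is good reason to hope that solvability of (1) could replace this assumption. Positive definiteness makes the range of $F$ convex, so the Newton path $F^{-1}((1-s)F(x_0))$, $0\le s\le1$, leads from every $x_0$ to the solution. Moreover, the method of Solodov and Svaiter [5] for monotone equations needs no boundedness assumption. That method, however, regularizes the Newton equation and adds a projection step.

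Failures of Newton's method with a line search were exhibited by Powell [6], Byrd *et al.* [7], Mascarenhas [8], and Jarre and Toint [9]. In their examples the iterates accumulate at finite points that are not solutions. For the backtracking method considered here, positive definiteness excludes this behaviour.

We show that the iterates can nevertheless escape to infinity. Section 3 gives an explicit example that covers all inner solvers and all forcing terms below a prescribed bound $\eta_{\max}<1$. Section 4 treats exact Newton directions. There we show that no deterministic rule based only on residual norms is globally convergent, and that capping the step length does not cure backtracking. Section 5 gives a line search that does converge globally along unregularized Newton-HSS directions.

## 2. PRELIMINARIES

All norms are Euclidean, and $H(x)=\frac12(F'(x)+F'(x)^\top)$. We work over the reals, as do the test problems of [3]. Writing $\lambda$ for the product of the reduction factors, we can state the backtracking method as follows.

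**Algorithm INB** (*inexact Newton backtracking method* [4])

Given: $x_0$, $\eta_{\max}\in[0,1)$, $t\in(0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$.

1. For $k=0,1,\ldots$, as long as $F(x_k)\ne0$, do:

   1.1. Select $\eta_k\in[0,\eta_{\max}]$ and $d_k$ with
   $$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|. \tag{2}$$

   1.2. Starting from $\lambda=1$, multiply $\lambda$ by factors $\theta\in[\theta_{\min},\theta_{\max}]$ until
   $$\|F(x_k+\lambda d_k)\|\le[1-t\lambda(1-\eta_k)]\,\|F(x_k)\|. \tag{3}$$

   1.3. Set $\lambda_k=\lambda$ and $x_{k+1}=x_k+\lambda_kd_k$.

Apart from its termination tests, Algorithm NHSSB of [3] is the case in which $d_k$ is computed by the HSS iteration. For $\eta_k>0$ and any shift $\alpha>0$, that iteration reaches (2) in finitely many steps [1]. A *run* is any sequence permitted by the algorithm.

**Assumption 2.1**

(A1) (THE POSITIVITY CONDITION) $F$ is continuously differentiable on $\mathbb R^n$, and $H(x)$ is positive definite for every $x$.

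(A2) (THE SOLVABILITY CONDITION) $F(x_*)=0$ for some $x_*$.

We call $F$ *admissible* if, in addition, it is infinitely differentiable and $F'$ is bounded and globally Lipschitz continuous. An admissible map satisfies Assumption 3.1 of [3] at every starting point and for every radius.

**Lemma 2.1**
Under (A1), $F$ is a diffeomorphism onto an open convex set $\Omega$.

*Proof*
The map $F$ is strictly monotone, hence injective, and the inverse function theorem applies at every point. A continuous monotone map on $\mathbb R^n$ is maximal monotone, so by Minty's theorem its range lies between a convex set and the closure of that set [10, Example 12.7 and Theorem 12.41]. An open set with this property is convex. □

Let $\rho\in(0,\infty]$ be the radius of the largest open ball about $0$ contained in $\Omega$. We record two standard sufficient conditions for convergence.

**Lemma 2.2**
Under Assumption 2.1, every run of Algorithm INB converges to $x_*$ if either

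(a) $\|F(x_0)\|\le\rho$, or

(b) there is a nonincreasing function $\mu:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\mu=\infty$ and
$$H(x)\succeq\mu(\|x\|)I\quad\text{for all }x. \tag{4}$$

*Proof*
If a run has a limit point at which $F'$ is nonsingular, then that point is a solution and the run converges to it [4, Theorem 6.1]. It therefore suffices to prove boundedness. The residual norms decrease strictly. In case (a), the residuals for $k\ge1$ thus lie in a compact ball in $\Omega$, whose preimage is compact. In case (b), integration along a ray gives $\|F(x)-F(0)\|\ge\int_0^{\|x\|}\mu$, so the level sets of $\|F\|$ are bounded. □

Theorems 3.1 and 4.4 below show that (a) and (b), respectively, are sharp.

## 3. DIVERGENCE OF THE NEWTON-HSS METHOD WITH BACKTRACKING

Let $n\ge2$, and let $D$ be symmetric positive definite with extreme eigenvalues $\delta_1<\delta_n$. On the ellipsoid $\Omega=\{y: y^\top Dy<1\}$ define

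$$R(y)=(1-y^\top Dy)^{-1/2},\qquad G(y)=y+R(y)Dy. \tag{5}$$

Our example is $F=G^{-1}$, a smoothed orthogonal projection onto the ellipsoid. Put $\nu=2\sqrt{\delta_1\delta_n}/(\delta_1+\delta_n)$.

**Theorem 3.1**
The map $F=G^{-1}$ is admissible and real analytic. Fix $\varepsilon\in(0,1)$ and any parameters of Algorithm INB with $\eta_{\max}<\nu$. Then there is an open set $\mathscr U\subset\mathbb R^n$ with the following properties.

(1) Every run starting in $\mathscr U$ satisfies $\|x_k\|\to\infty$ and $\|F(x_k)\|\ge(1-\varepsilon)\|F(x_0)\|$ for all $k$.

(2) If $\hat x\ne0$ is not an eigenvector of $D$, then $s\hat x\in\mathscr U$ for all sufficiently large $s$.

(3) $\mathscr U$ contains points at which $\|F\|<(1+\varepsilon)\rho$.

*Proof*
First we check admissibility. The map $y\mapsto R(y)Dy$ is a bijection from $\Omega$ onto $\mathbb R^n$, with inverse

$$F_0(u)=D^{-1}u\,(1+u^\top D^{-1}u)^{-1/2}.$$

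The matrix $F_0'(u)$ is symmetric, positive definite and Lipschitz continuous in $u$. Hence $G\circ F_0=I+F_0$ is a bijection of $\mathbb R^n$ with a nonexpansive analytic inverse $u(x)$, and

$$F(x)=x-u(x),\qquad F'(x)=I-(I+F_0'(u(x)))^{-1}.$$

Thus $0\prec F'(x)\prec I$, and $F'$ is Lipschitz continuous. The map $F$ is odd, $x_*=0$ and $\rho=\delta_n^{-1/2}$.

Second, we expand the residual at a trial point. Let $y=F(x)$, and suppose that $R=R(y)$ is large. Constants in $O(\cdot)$ depend only on $D$ and $\eta_{\max}$. Any direction allowed by (2) has the form $d=-G'(y)(y-r)$ with $\|r\|\le\eta_{\max}\|y\|$, where

$$G'(y)=I+RD+R^3Dyy^\top D.$$

From $(D-\delta_1I)(\delta_nI-D)\succeq0$ we obtain $y^\top Dy\ge\nu\|y\|\|Dy\|$. Consequently

$$\kappa:=y^\top D(y-r)\ge(1-\eta_{\max}/\nu)(1-R^{-2})$$

is bounded away from zero. Put $P=\lambda\kappa R^3-R$, and consider any trial with $P\ge R$. Then $\lambda=O(P/R^3)$, and $x=y+RDy$ gives

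$$x+\lambda d=y-PDy-\lambda(I+RD)(y-r)=y-PDy+O(P/R^2).$$

Write $z=-F(x+\lambda d)$ and $Q=R(z)$. Since $G$ is odd,

$$z+QDz=PDy-y+O(P/R^2). \tag{6}$$

Multiply (6) by $D^{-1/2}$ and take norms. The vectors $y$ and $z$ are bounded, $Q\|D^{1/2}z\|=\sqrt{Q^2-1}$, and $\|D^{1/2}y\|=\sqrt{1-R^{-2}}$. It follows that $Q=P+O(1+P/R^2)$. Multiplying (6) by $Q^{-1}D^{-1}$ now shows that

$$p:=P/Q=1+O(R^{-1}),\qquad z=y+O(R^{-1}). \tag{7}$$

Substituting (7) back into the same equation yields

$$z=py-\frac2PD^{-1}y+O(R^{-2}).$$

Both $z^\top Dz$ and $y^\top Dy$ equal $1+O(R^{-2})$, so $p^2=1+4\|y\|^2/P+O(R^{-2})$. Therefore

$$\|z\|^2=\|y\|^2-\frac{4v(y)}P+O(R^{-2}),\qquad v(y):=y^\top D^{-1}y-\|y\|^4. \tag{8}$$

Third, we show that for a sufficiently large constant $R_*$ the open set

$$\mathscr U=\{G(y):\ y\in\Omega,\ R(y)>R_*,\ v(y)>R(y)^{-1/4}\}$$

is invariant. Let $x\in\mathscr U$. If $R\le P\le R^{4/3}$, then $\lambda=O(R^{-5/3})$, whereas $v(y)/P\ge R^{-19/12}$. By (8), $\|z\|^2\le(1-2\lambda)\|y\|^2$, so $\|z\|\le(1-\lambda)\|y\|$. Every such trial passes (3).

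The initial trial $\lambda=1$ has $P>R^{4/3}$, and each reduction multiplies $P+R$ by at least $\theta_{\min}$. If the loop reaches a trial with $P\le R^{4/3}$, then the first such trial has

$$P\ge\theta_{\min}R^{4/3}-R\ge2R^{5/4}$$

and is accepted. In all cases, then, the accepted trial has $P\ge2R^{5/4}$, and (7) gives $Q\ge R^{5/4}$. As $v$ is even and Lipschitz continuous on $\Omega$,

$$v(-z)>R^{-1/4}-O(R^{-1})>R^{-5/16}\ge Q^{-1/4}.$$

So the next iterate lies in $\mathscr U$.

Finally, the numbers $R_k=R(F(x_k))$ satisfy $R_{k+1}\ge R_k^{5/4}$, and (5) gives $\|x_k\|\to\infty$. By (7), the total change in the residual norm is $O(\sum_kR_k^{-1})=O(R_*^{-1})$. Since $\|F\|$ is bounded away from zero on $\mathscr U$, property (1) follows for large $R_*$.

As $s\to\infty$, (5) shows that $F(s\hat x)$ tends to the boundary point $\hat y=D^{-1}\hat x/(\hat x^\top D^{-1}\hat x)^{1/2}$. By the Cauchy–Schwarz inequality,

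$$v(\hat y)=(\hat y^\top D\hat y)(\hat y^\top D^{-1}\hat y)-\|\hat y\|^4>0$$

unless $\hat x$ is an eigenvector. This proves property (2). When $\hat x$ approaches an eigenvector for $\delta_n$, we have $\|\hat y\|\to\rho$, which proves property (3). □

*Note*: Since $\nu\to1$ as $\delta_n/\delta_1\to1$, every $\eta_{\max}<1$ is covered. For the value $\eta_{\max}=0.9$ used in [3], one can take $D=\operatorname{diag}(1,2)$. Algorithm NHSSB then diverges on $\mathscr U$ for every shift and for all five choices of forcing terms tested there. The restriction $n\ge2$ is necessary. For $n=1$, the iterates on each side of $x_*$ move towards $x_*$, so they are bounded.

## 4. LINE SEARCHES BASED ON THE RESIDUAL NORM

We next ask whether a more careful line search could avoid divergence. Throughout this section the directions are exact, $d_k=-F'(x_k)^{-1}F(x_k)$. The following lemma uses one additional unknown to prescribe the residual norm on a hyperplane, while keeping selected Newton directions inside that hyperplane.

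**Lemma 4.1**
Let $V:\mathbb R^m\to\mathbb R^m$ and $N:\mathbb R^m\to\mathbb R$ be smooth and bounded, with bounded first and second derivatives. Let $p_0,p_1,\ldots$ be points whose closed unit balls $\mathscr B_k$ are disjoint and do not contain $0$. Let each $e_k$ be a coordinate vector or its negative, and let $a_k,\ell_k>0$ satisfy $a_k\ell_k\ge100$. Suppose that, for some constant $C$:

(B1) $V(0)=0$, $\|V\|\le4$, $V'$ is symmetric positive definite, $\inf N>0$, and $(z^\top\nabla N)^2\le Cz^\top V'z$ everywhere, for all $z$;

(B2) on $\mathscr B_k$, the matrix $V'$ is constant and diagonal with diagonal entries in $[a_k,4a_k]$, and $(e_k^\top\nabla N)^2\le C/\ell_k$;

(B3) $e_k^\top V(p_k)\le-\frac12$ and $\ell_ke_k^\top\nabla N(p_k)=-N(p_k)$.

Then there is an admissible map $F$ on $\mathbb R^{m+1}$ such that $\|F(u,0)\|=N(u)$ for all $u$, and the Newton direction at $(p_k,0)$ is $(\ell_ke_k,0)$. Moreover, for some $c>0$, the least eigenvalue of $H(u,\sigma)$ is at least $c/\ell_k$ if $u\in\mathscr B_k$, and at least $c\lambda_{\min}(V'(u))$ if $u$ lies in none of the balls.

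*Proof*
First we modify $V$ inside each ball, omitting the index $k$. Fix a smooth nondecreasing function $\gamma_0$ on $[0,\infty)$ that vanishes near $0$, equals $1$ on $[\frac12,\infty)$, and satisfies $r\gamma_0'(r)\le\frac18$. A slowly varying function of $\ln r$ will do. Let $E$ be the value of $V'$ on the ball, with $Ee=\delta e$. Put

$$b=-V(p)/\ell,\qquad \tau=e^\top b,\qquad \gamma(u)=\gamma_0(\|u-p\|).$$

Then $\|b\|\le4/\ell$, $\tau\ge1/(2\ell)$ and $a/2\le\delta-\tau\le4a$. Define

$$W(u)=V(u)+(1-\gamma^2)\,\big(e^\top(u-p)\big)\,(b-\delta e)$$

on the ball, and $W=V$ outside all the balls. The numbers $a_k$ and $1/\ell_k$ are bounded, so $W$ is smooth and bounded, with bounded first and second derivatives. Also

$$W(0)=0,\qquad \ell\,W'(p)e=-W(p). \tag{9}$$

Let $g=2\big(e^\top(u-p)\big)\nabla\gamma$. Then $\|g\|\le\frac14$ and $e^\top g\ge0$. Hence $\beta:=\gamma^2+\gamma e^\top g$ lies in $[\gamma^2,\frac54]$. For $z=\xi e+\zeta$ with $\zeta\perp e$, differentiation gives

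$$W'z=(\beta\delta e+(1-\beta)b)\xi+E\zeta-\gamma(g^\top\zeta)(b-\delta e), \tag{10}$$

and therefore

$$z^\top W'z=[\tau+\beta(\delta-\tau)]\xi^2+\zeta^\top E\zeta+\gamma(\delta-\tau)\xi\,g^\top\zeta+(1-\beta)\xi\,b^\top\zeta-\gamma(g^\top\zeta)(b^\top\zeta).$$

The absolute values of the last three terms are at most

$$\tfrac12\beta(\delta-\tau)\xi^2+\frac a8\|\zeta\|^2,\qquad \frac{\xi^2}{4\ell}+\frac{16}\ell\|\zeta\|^2,\qquad \frac1\ell\|\zeta\|^2,$$

respectively. Since $a\ell\ge100$,

$$z^\top W'z\ge\frac14\Big(\frac1\ell+\beta a\Big)\xi^2+\frac a2\|\zeta\|^2. \tag{11}$$

On the other hand, (10), (B1) and (B2) imply

$$\|W'z\|\le4\Big(\frac1\ell+\beta a\Big)|\xi|+6a\|\zeta\|,\qquad (z^\top\nabla N)^2\le\frac{2C}\ell\xi^2+8Ca\|\zeta\|^2.$$

Thus, with $C_1$ independent of $k$,

$$\|W'z\|^2+(z^\top\nabla N)^2\le C_1z^\top W'z. \tag{12}$$

Outside the balls, (12) follows from (B1) and $\|V'z\|^2\le\|V'\|\,z^\top V'z$.

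Second, we add the extra unknown. Choose $c_0>0$ with $c_0\|W\|\le\frac12\inf N$, and put $Z=(N^2-c_0^2\|W\|^2)^{1/2}$. This function is smooth and bounded away from zero, with bounded first and second derivatives, and

$$Z\,z^\top\nabla Z=N\,z^\top\nabla N-c_0^2W^\top W'z. \tag{13}$$

By (12), there is $K>0$ with $(z^\top\nabla Z)^2\le Kc_0z^\top W'z$. Define

$$F(u,\sigma)=\big(c_0W(u),\ Z(u)+K\sigma\big).$$

The quadratic form of $F'$ at the vector $(z,s)$ is

$$c_0z^\top W'z+s\,z^\top\nabla Z+Ks^2\ge\tfrac12c_0z^\top W'z+\tfrac12Ks^2.$$

Together with (11), this proves positive definiteness and the eigenvalue bounds. The point $(0,-Z(0)/K)$ is a solution, so $F$ is admissible. Clearly $\|F(u,0)\|=N(u)$. Finally, (9), (13) and (B3) give $\ell e^\top\nabla Z(p)=-Z(p)$. With (9), this identifies the Newton direction at $(p,0)$. □

We can now prescribe the residual norm on every search line of an infinite run. The result is in the spirit of the theorem of Greenbaum *et al.* [11] on prescribed GMRES residual norms.

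**Theorem 4.2**
Let $\lambda_0,\lambda_1,\ldots$ be nonzero real numbers. Let $\varphi_0,\varphi_1,\ldots$ be smooth functions from $\mathbb R$ into a common compact subinterval of $(0,\infty)$, each with a compactly supported derivative. Suppose that

$$\varphi_k'(0)=-\varphi_k(0),\qquad \varphi_{k+1}(0)=\varphi_k(\lambda_k). \tag{14}$$

Then there are an admissible map $F$ on $\mathbb R^4$ and a point $x_0$ such that the damped Newton iterates $x_{k+1}=x_k+\lambda_kd_k$ satisfy $\|x_k\|\to\infty$ and

$$\|F(x_k+\lambda d_k)\|=\varphi_k(\lambda)\qquad\text{for all }\lambda\in\mathbb R,\ k\ge0. \tag{15}$$

*Proof*
First we choose the path in $\mathbb R^3$. Let $u_{(j)}$ denote the coordinate of $u$ with index $j$ modulo 3, and let $\mathbf e_{(j)}$ be the corresponding coordinate vector. Start from $r_0=4$, $r_1=16$, $r_2=64$. For $k\ge0$ put

$$p_k=\sum_{j=k}^{k+2}r_j\mathbf e_{(j)},\qquad e_k=-\operatorname{sgn}(r_k)\mathbf e_{(k)},\qquad r_{k+3}=r_k-\operatorname{sgn}(r_k)\lambda_k\ell_k.$$

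Then $p_{k+1}=p_k+\lambda_k\ell_ke_k$. The function

$$m_k=\ln\varphi_k\big(e_k^\top(u-p_k)/\ell_k\big)$$

depends only on $s=u_{(k)}$. Set $a_k=2^{-k-6}$. Choose $\ell_0,\ell_1,\ldots$ successively, each so large that $|r_{k+3}|\ge4|r_{k+2}|$, $a_k\ell_k\ge100$, and

$$|m_k''(s)|\le1,\qquad m_k'(s)^2\le\min\{\ell_k^{-1},(1+|s|)^{-3/2}\}. \tag{16}$$

This is possible because, for fixed $k$ and $\ell_k\to\infty$, we have $m_k'=O(\ell_k^{-1})$ and $m_k''=O(\ell_k^{-2})$, and both are supported where $|s|=O(\ell_k)$. The balls $\mathscr B_k$ are disjoint and avoid $0$, and $\|p_k\|\to\infty$.

Second, we choose $V$. Take a smooth odd function $w$, with $w'$ and $w''$ bounded, such that for some $c>0$

$$|w|\le2,\qquad w(1)\ge\tfrac12,\qquad w'(s)\ge c(1+|s|)^{-3/2},\qquad w'=2^{-j-4}\ \text{ on }[|r_j|-1,|r_j|+1].$$

To obtain $w'$, start from $\frac1{16}(1+s^2)^{-3/4}$ and add an even bump of total mass one supported in $[-1,1]$. Then blend in the prescribed constants on intervals of length four centred at $\pm r_j$. Define $V$ by applying $w$ to each coordinate. It satisfies the requirements on $V$ in (B1)–(B3).

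Third, we choose $N$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[\frac34,\frac54]$ and supported in $(\frac12,2)$. Put $\chi_j=\chi(u_{(j)}/r_j)$. With $c_0=0$ and $c_j=\ln\varphi_j(0)$ for $j\ge1$, define

$$N=e^M,\qquad M=\sum_{j\ge0}\chi_{j+1}\chi_{j+2}\,(m_j-c_j\chi_j). \tag{17}$$

Different cutoffs in the same coordinate have disjoint supports, so at most three terms are nonzero near any point. Hence $M$ and its first and second derivatives are bounded. By (16) and $|\chi_j'|=O(|r_j|^{-1})$,

$$(\partial M/\partial u_{(i)})^2\le C(1+|u_{(i)}|)^{-3/2}\le C'w'(u_{(i)}).$$

This completes (B1). On $\mathscr B_k$, the cutoffs $\chi_k,\chi_{k+1},\chi_{k+2}$ equal one and all others vanish. Thus $e_k^\top\nabla M=e_k^\top\nabla m_k$ there, and (16) and (14) give the rest of (B2) and (B3).

Finally, we evaluate (17) on the line $p_k+\mathbb Re_k$. Two coordinates are fixed on this line, at $r_{k+1}$ and $r_{k+2}$. Each product $\chi_{j+1}\chi_{j+2}$ involves at least one of these coordinates, so only the terms with $|j-k|\le1$ can be nonzero.

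- The term $j=k$ equals $m_k-c_k\chi_k$.
- The term $j=k-1$, present for $k\ge1$, equals $c_k\chi_k$. Indeed, $\chi_{k-1}=0$ and $m_{k-1}=\ln\varphi_{k-1}(\lambda_{k-1})=c_k$ on the line.
- The term $j=k+1$ vanishes, because $\chi_{k+1}=1$ and $m_{k+1}=c_{k+1}$ on the line.

So $M=m_k$ on the line. Lemma 4.1, with $x_k=(p_k,0)$, gives (15). □

The two conditions in (14) are necessary for (15).

A *residual-norm rule* is a deterministic rule that selects $\lambda_k\ne0$ using only the functions $\lambda\mapsto\|F(x_j+\lambda d_j)\|$, $j\le k$. Examples are backtracking with interpolation, the Goldstein and Wolfe rules for $\|F\|^2$, their nonmonotone versions, exact minimization over the whole line, and any damping sequence fixed in advance. Rules that use $\|d_k\|$ or the residual vectors are not included.

**Corollary 4.3**
For every residual-norm rule and every $\varepsilon\in(0,1)$, there are an admissible map $F$ on $\mathbb R^4$ and a point $x_0$ for which Newton's method with that rule fails. Either the rule returns no step at some iteration, or $\|x_k\|\to\infty$ and $\|F(x_k)\|>(1-\varepsilon)\|F(x_0)\|$ for all $k$.

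*Proof*
Let $J=(1-\varepsilon,1+\varepsilon)$ and $f_0=1$. Given $f_k\in J$, choose a smooth $\varphi_k:\mathbb R\to J$ with compactly supported derivative and $\varphi_k(0)=-\varphi_k'(0)=f_k$. Let $\lambda_k$ be the step that the rule assigns to $\varphi_0,\ldots,\varphi_k$, or $1$ if it assigns none. Put $f_{k+1}=\varphi_k(\lambda_k)$. Apply Theorem 4.2 to these sequences. By induction, the rule receives exactly these functions and takes exactly these steps for as long as it returns a step. □

The preceding examples take very long steps. The next one shows that long steps are not needed, and that the integral condition in Lemma 2.2(b) cannot be weakened.

**Theorem 4.4**
Let $\Delta>0$, and let $\mu:[0,\infty)\to(0,\infty)$ be nonincreasing with $\int_0^\infty\mu<\infty$. There are an admissible map $F$ on $\mathbb R^3$ satisfying (4) and a point $x_0$ with the following property. For every $t\in(0,1)$, Algorithm INB with $\eta_k=0$ and $\theta=\frac12$ gives

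$$\|x_{k+1}-x_k\|=\Delta,\qquad \|x_k\|\to\infty,\qquad \inf_k\|F(x_k)\|>0.$$

The same iterates result if the first trial step is shortened to length $\Delta$.

*Proof*
By rescaling $x$, $F$ and the argument of $\mu$, it suffices to take $\Delta=8$ and prove (4) up to a constant factor.

Round $\mu(j)$ up to a power of two, $\hat\mu_j$, and put $b_j=2^{-J}\max_{i\le j}2^{i-j}\hat\mu_i$. For a large integer $J$, these are powers of two with

$$b_j/2\le b_{j+1}\le b_j,\qquad b_j\ge2^{-J}\mu(j),\qquad \sum_{j\ge0}b_j\le2^{-7}.$$

Choose a smooth odd function $w$, with bounded $w''$, such that for $j\ge0$

$$w'=b_j\text{ on }[4j-1,4j+1],\qquad w'=16b_j\text{ on }[4j+\tfrac32,4j+\tfrac52],$$

and $b_j/2\le w'\le16b_j$ on $[4j,4j+4]$. Then $|w|\le\frac12$. Let $h$ be smooth, odd and nondecreasing, with $h=1$ on $[2,6]$ and $h=2$ on $[10,\infty)$. For $u=(u_0,u_1)$ define

$$V(u)=h(u_0-u_1)\binom{1}{-1}+\binom{w(u_0)}{w(u_1)},\qquad \ln N(u)=h(u_0-u_1)^2-2^{-8}\big(w(u_0)+w(u_1)\big).$$

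With coordinate indices now taken modulo 2, put

$$p_k=4k\,\mathbf e_{(k)}+(4k+4)\mathbf e_{(k+1)},\qquad e_k=\mathbf e_{(k)},\qquad a_k=b_{k+1},\qquad \ell_k=2^8/b_k.$$

Then $p_{k+1}=p_k+8e_k$ and $a_k\ell_k\ge128$. We have $\|V\|\le\frac52\sqrt2<4$ and

$$z^\top V'z=h'(u_0-u_1)\,(z_0-z_1)^2+w'(u_0)z_0^2+w'(u_1)z_1^2.$$

Since $h$, $h'$ and $w'$ are bounded, (B1) follows. On $\mathscr B_k$ we have $2<|u_0-u_1|<6$, so $h'=0$ and $e_k^\top\nabla\ln N=-1/\ell_k$. Also $e_k^\top V(p_k)=w(4k)-1\le-\frac12$. Thus (B2) and (B3) hold.

Let $F$ be given by Lemma 4.1, and let $x_0=(p_0,0)$. The eigenvalue bounds of that lemma and $b_j\ge2^{-J}\mu(j)$ give (4) up to a constant factor.

At $(p_k,0)$, the trial steps have lengths $\ell_k,\ell_k/2,\ldots$, all powers of two. A trial of length at least 16 has $|u_0-u_1|\ge12$. It increases $\ln N$ by more than 2 and is rejected. The trial of length 8 has $\lambda=2^{-5}b_k<\frac12$, and it decreases $\ln N$ by at least $2^{-8}\cdot16b_k=2\lambda$. Since $e^{-2\lambda}\le1-\lambda$, it is accepted. Hence $x_k=(p_k,0)$ for all $k$, and $\|F(x_k)\|\ge\inf N>0$. □

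## 5. GLOBAL CONVERGENCE OF A SAFEGUARDED NEWTON-HSS METHOD

In the examples above the residual approaches $\partial\Omega$, which its norm does not reveal. The vector $F(x+\lambda d)-(1-\lambda)F(x)$ supplies the missing information. Deuflhard [12] uses this vector to estimate damping factors. Kitagawa *et al.* [13], in optimal transport, keep the residual away from the boundary of an explicitly known range. The following algorithm needs no knowledge of $\Omega$.

**Algorithm NHSSS** (*safeguarded Newton-HSS method*)

Given: the data of Algorithm INB, a shift $\alpha>0$ and any $\omega>0$.

1. For $k=0,1,\ldots$, as long as $F(x_k)\ne0$, do:

   1.1. Set $\omega_k=\omega/(1+\max_{j\le k}\|x_j-x_0\|)$.

   1.2. Select $\eta_k\in(0,\eta_{\max}]$ and replace it by $\min\{\eta_k,\ \omega_k/(2\|F(x_k)\|)\}$. Apply the HSS iteration until (2) holds.

   1.3. Backtrack as in Algorithm INB until both (3) and the following test hold:
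   $$\|F(x_k+\lambda d_k)-(1-\lambda)F(x_k)\|\le\lambda\omega_k. \tag{18}$$

   1.4. Set $\lambda_k=\lambda$ and $x_{k+1}=x_k+\lambda_kd_k$.

Test (18) uses the same function values as (3).

**Theorem 5.1**
Under Assumption 2.1, Algorithm NHSSS is well defined and converges to $x_*$ from every $x_0$. For all sufficiently large $k$, the safeguard in Step 1.2 is inactive and $\lambda_k=1$.

*Proof*
We may assume that no iterate equals $x_*$. Write $y_k=F(x_k)$ and $r_k=y_k+F'(x_k)d_k$. Then

$$F(x_k+\lambda d_k)=(1-\lambda)y_k+\lambda(r_k+q_k(\lambda)),\qquad q_k(\lambda)=\int_0^1[F'(x_k+s\lambda d_k)-F'(x_k)]d_k\,\mathrm ds.$$

Since $\|r_k\|\le\eta_k\|y_k\|\le\omega_k/2$, both tests hold whenever

$$\|q_k(\lambda)\|\le\min\{(1-t)(1-\eta_{\max})\|y_k\|,\ \omega_k/2\}. \tag{19}$$

As $q_k(\lambda)\to0$ for $\lambda\to0$, each backtracking loop ends.

Next we prove that the iterates are bounded. If they are not, then $\omega_k\to0$. Fix $0<\rho'<\rho$, and choose $k_0$ with $\omega_k\le\rho'$ for $k\ge k_0$. Let $\mathscr K$ be the convex hull of $y_{k_0}$ and the closed ball of radius $\rho'$ about $0$. By Lemma 2.1, $\mathscr K$ is a compact subset of $\Omega$. For $k\ge k_0$, test (18) gives

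$$y_{k+1}=(1-\lambda_k)y_k+\lambda_kz_k,\qquad \|z_k\|\le\rho',\qquad 0<\lambda_k\le1.$$

By induction, $y_k\in\mathscr K$. Thus $x_k$ lies in the compact set $F^{-1}(\mathscr K)$ for all $k\ge k_0$, a contradiction.

It follows that $\inf_k\omega_k>0$ and that $\|d_k\|\le C\|y_k\|\le C\|y_0\|$ for some $C$. All trial segments lie in one compact set, on which $F'$ is uniformly continuous. Hence there is $c>0$, independent of $k$, such that (19) holds whenever $\lambda\|y_k\|\le c$. Therefore

$$\lambda_k\ge\min\{1,\ \theta_{\min}c/\|y_0\|\}.$$

By (3), $y_k\to0$, and so $x_k=F^{-1}(y_k)\to x_*$. Eventually $\|y_k\|\le c$ and $\omega_k/(2\|y_k\|)>\eta_{\max}$, which proves the last assertion. □

*Remark*
The proof uses only (2), so it applies to any inner solver, including an exact one. Since the method eventually takes full steps, the local rates of Dembo *et al.* [14] are retained. Convergence is q-superlinear if $\eta_k\to0$. It has q-order at least $1+p$ if $F'$ is Lipschitz continuous near $x_*$ and $\eta_k=O(\|F(x_k)\|^p)$ with $0<p\le1$.

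## 6. CONCLUSIONS

In every dimension $n\ge2$, the boundedness hypothesis in the global convergence theorems of Guo and Duff cannot be replaced by solvability and global positive definiteness. This holds for all shifts, forcing terms and backtracking parameters. For exact Newton directions, the failure extends to every deterministic residual-norm rule in dimension four, and to backtracking with capped steps in dimension three. We have not treated randomized rules in Section 4, and we do not claim that these two dimensions are minimal. With test (18) and the matching safeguard on the forcing term, the Newton-HSS method converges globally under Assumption 2.1 alone.
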